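# Breaking Even with the Best Classifier in Online Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online active learning, a queried instance is labeled by the annotator and is therefore never misclassified. We ask how many queries a learner needs in order to *break even*, that is, to make no more errors over a horizon $T$ than an oracle that uses the best hypothesis from the start. For every hypothesis space of VC dimension $d$ and star number $s$, and with no noise condition, the answer is
$$(\nu T)^{2/3}+\min\{s,\sqrt{T/\nu},\,T\}$$
up to a factor $O(d\log^2T)$, where $\nu$ is the error rate of the best hypothesis. One algorithm attains this order without knowing $\nu$. Noise can thus reduce the label complexity: for intervals and for linear separators, the order is $T$ without noise, falls to $T^{4/7}$ at $\nu=T^{-1/7}$, and rises to $T^{2/3}$ at constant noise. Under Tsybakov noise, the same algorithm attains the optimal exponent $\frac{2-2\alpha}{3-2\alpha}$. We also determine the tradeoff between errors and labels. For finite hypothesis spaces, we give a parameter-free algorithm that breaks even at every time on every fixed sequence.

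## I. Introduction

Instances arrive one at a time, drawn independently from an unknown distribution. The learner either labels an instance itself and receives no feedback, or passes it to an annotator, who supplies the true label. Huang, Salgia, and Zhao [1] studied how many queries are needed to keep the regret bounded in this model.

Regret is described in [1] as a comparison with an oracle that uses the best classifier $h^*$ over the whole horizon. Its formal definition compares the two only on the unqueried rounds. On a queried round, however, the learner makes no error while the oracle may. A message sent to a human reviewer is filed correctly even when the best spam filter would have misfiled it.

We take the comparison with the oracle literally. *How many labels does it take to make no more errors in total than $h^*$?* A query now has two uses: it gives information, and it may prevent an error. Prevented errors can pay for the errors caused by not knowing $h^*$. This makes the problem solvable with a sublinear number of labels even when bounded regret in the sense of [1] requires a linear number.

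### A. Previous Work on Active Learning

*a) Offline Active Learning:* Disagreement-based algorithms [2]–[4] query where the surviving hypotheses disagree. Their cost is governed by the disagreement coefficient [5], whose worst-case value is the star number [6]. Reaching excess error $\delta$ requires order $d\nu^2/\delta^2$ labels [7], [8]. Hanneke [9] showed that this leading term is attainable for every VC class. None of these guarantees counts the errors made while learning.

*b) Online Active Learning:* The OLA algorithm of [1] has bounded regret with $O(dT^{\frac{2-2\alpha}{2-\alpha}}\log^2T)$ labels. It assumes Tsybakov noise, a bounded disagreement coefficient, and that the hypothesis space contains the Bayes classifier. Tradeoffs between mistakes and queries are studied in [10] for i.i.d. streams and in [11], [12] for expert advice. In those works the learner also predicts on queried rounds, so a query prevents no error.

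*c) Abstention:* Bousquet and Zhivotovskiy [13] obtained fast rates by abstaining where two good hypotheses disagree. Neu and Zhivotovskiy [14] proved a sequential analogue in which every label is observed, and Puchkin and Zhivotovskiy [15] proved an offline active analogue. Feedback that arrives only upon abstention appears in [16]–[18]. The goals there are, respectively, accuracy on every prediction, competing with an error-free selective classifier, and conformal coverage. We know of no earlier work on the number of labels needed to break even.

### B. Main Results

We determine the break-even label complexity of every VC class, at every best error rate $\nu\le1/4$, up to a factor $O(d\log^2T)$ (Corollary 1). For linear separators, the dependence on $d$ is also tight (Sec. VI).

*a) Algorithm Design:* Our algorithm, BEA (Break-Even Active), keeps its error probability at or below $\nu$ in every round. It refines a version space until paying for the remaining suboptimality with queries is cheaper than learning further.

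Two ingredients are borrowed. The refinement adapts Hanneke's AVID principle [9]: isolate a region of high disagreement, sample it separately, and stop early if a spliced classifier beats $h^*$. The gain from withholding predictions where two good hypotheses disagree comes from [13]. The new parts are the use of this gain to pay for learning as it proceeds, and the rules that decide when learning should stop.

*b) Analysis Techniques:* A classifier with excess error $\delta$ must prevent $T\delta$ of its own errors. A query on which two good hypotheses disagree prevents half an error. Balancing $T\delta$ against the learning cost $\nu^2/\delta^2$ gives $(\nu T)^{2/3}$. A query chosen at random prevents only about $\nu$ errors. Balancing $T\delta/\nu$ against the learning cost $1/\delta$ gives $\sqrt{T/\nu}$. Our upper bound shows that no distribution is worse than these two cases combined. Our lower bounds show that each can occur.

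*c) Performance Comparison:* Bounded regret in the sense of [1] implies breaking even, so OLA provides a benchmark. BEA lowers its exponent from $\frac{2-2\alpha}{2-\alpha}$ to $\frac{2-2\alpha}{3-2\alpha}$ for every $\alpha<1$. At $\alpha=1/2$, for example, the order drops from $T^{2/3}$ to $T^{1/2}$. BEA needs neither the noise parameters nor the assumption on the Bayes classifier. This is consistent with the lower bound of [1], which concerns the stricter criterion. Without a noise condition, that criterion needs $\Omega(\nu T)$ labels (Appendix D).

## II. Problem Formulation

### A. Instances and Hypotheses

The examples $(X_t,Y_t)\in\mathcal X\times\{0,1\}$ are i.i.d. with unknown law $\mathbb P$. The hypothesis space $\mathcal H$ has at least three members and finite VC dimension $d$. We make the usual measurability assumptions and take $T\ge3$. Logarithms are natural, and $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

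A *$J$-fold star of size $n$* consists of distinct points $x_{b,i}$, for $b\le J$ and $i\le n$, and hypotheses $h_\sigma\in\mathcal H$, for $\sigma\in\{0,\dots,n\}^J$, such that
$$h_\sigma(x_{b,i})\ne h_{\mathbf 0}(x_{b,i})\iff\sigma_b=i .$$
Let $s_J$ be the supremum of such $n$, or zero if there is none. The *star number* of [6] is $s=s_1$.

### B. Error Rate and Disagreement

Write $\phi(A)=\mathbb P(X\in A)$ and $\mathcal D(g,h)=\{x:g(x)\ne h(x)\}$, and let
$$\epsilon_A(h)=\mathbb P(X\in A,\ h(X)\ne Y),\qquad \rho_A(g,h)=\phi(A\cap\mathcal D(g,h)).$$
The subscript is dropped when $A=\mathcal X$. We assume that some $h^*\in\mathcal H$ minimizes $\epsilon$ over $\mathcal H$, and set $\nu=\epsilon(h^*)$. It need not be the Bayes classifier.

For $V\subseteq\mathcal H$, let $\mathcal D(V)=\bigcup_{g,h\in V}\mathcal D(g,h)$. With $B(f,r)=\{h\in\mathcal H:\rho(f,h)\le r\}$, the disagreement coefficient is
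$$\theta=\max\Big\{1,\ \sup_{r>0}\phi(\mathcal D(B(h^*,r)))/r\Big\}.$$
Hanneke and Yang [6, Sec. 7.1] proved that $\phi(\mathcal D(B(f,r)))\le sr$ for every marginal, every $f\in\mathcal H$, and every $r>0$. Applied to the marginal conditioned on $A$, this gives, for $f\in V$,
$$\sup_{g\in V}\rho_A(f,g)\le r\quad\Longrightarrow\quad\phi(A\cap\mathcal D(V))\le sr.\tag{1}$$

### C. Noise Condition

Our main results assume none. For comparison with [1], we say that $\mathbb P$ has Tsybakov noise with parameters $\alpha\in(0,1]$ and $c_0>0$ if
$$\rho(h,h^*)\le c_0(\epsilon(h)-\nu)^\alpha\quad\text{for all }h\in\mathcal H.\tag{2}$$

### D. Learning Policies and Performance Measure

After seeing $X_t$, a possibly randomized policy either queries $Y_t$ or predicts it without feedback. Let $Q(T)$ count the queries and $M(T)$ the wrong predictions. The *net regret* is
$$\bar R(T)=\mathbb E[M(T)]-\nu T.$$
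A policy *breaks even* if $\bar R(T)\le1/2$, the tolerance achieved in [1]. The regret $R(T)$ of [1] counts excess errors on unqueried rounds only, so
$$\bar R(T)=\mathbb E[R(T)]-\mathbb E\Big[\sum_{t\text{ queried}}\mathbb 1[h^*(X_t)\ne Y_t]\Big].\tag{3}$$

Fix $\nu$ and consider all distributions with best error rate $\nu$. Let $Q^*(T,\nu,R_0)$ be the infimum of the worst-case $\mathbb E[Q(T)]$ on this family, over the policies with $\bar R(T)\le R_0$ throughout the family. The break-even label complexity is $Q^*(T,\nu)=Q^*(T,\nu,1/2)$.

## III. The Break-Even Active Learning Algorithm

### A. The Basic Structure

Let $m=\lceil C_0d\log T\rceil$, with $C_0$ from Lemma 1 below. Epoch $k=0,1,\dots$ has accuracy $\delta=\delta_k=2^{-k}$, a version space $\mathcal H_k$, a region of disagreement $\mathcal D_k=\mathcal D(\mathcal H_k)$, and an arbitrary reference hypothesis $f\in\mathcal H_k$. Initially $\mathcal H_0=\mathcal H$.

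An epoch consists of *blocks* of consecutive rounds. A hat denotes an empirical frequency over all examples of a block. Two rules are used repeatedly.

- The **region rule on $S$** queries if $X_t\in S$ and otherwise predicts $f(X_t)$.
- The **pair rule** uses a second hypothesis $g_1$ and an estimate $\hat\rho_1$ of $\rho(f,g_1)$. If $f$ and $g_1$ agree on $X_t$, it predicts their common label. Otherwise it queries with probability $5\delta/\hat\rho_1$, and predicts by a fair coin if it does not query.

**Algorithm 1: BEA, epoch $k$.** Set $n=2^{13}m/\delta$. An exit, once taken, is followed for all remaining rounds. The run ends at time $T$ wherever it stands.

1. Run the region rule on $\mathcal D_k$ for $n$ rounds. Let $u$ be the number of queries made.
2. Query all of the next $u$ instances.
   **Exit A:** if $f$ errs on at least $2T\delta+m$ of them, then from now on query with probability $u/T$ and otherwise predict with $f$.
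3. Set $\Delta=\emptyset$, and call the block of Step 1 *current*. While some $g\in\mathcal H_k$ has $\hat\rho_{\Delta^c}(f,g)\ge9\delta$ on the current block:
   - Record the *piece* $A=\mathcal D(f,g)\setminus\Delta$ with *witness* $g$, and add $A$ to $\Delta$. The first witness of the epoch and its estimate $\hat\rho(f,g)$ serve as $g_1$ and $\hat\rho_1$.
   - Run the pair rule for $n$ rounds. These become the current block.
4. Run the region rule on $\mathcal D_k$ for $n$ rounds.
   **Exit B:** if some piece $A$ has $\hat\epsilon_A(f)\le\hat\phi(A)/32$ on this block, stop querying. Predict with $f$ on $A$ and with the witness of $A$ elsewhere.
5. If $\Delta=\emptyset$, go to Step 6. Otherwise use the block of Step 4 to set $\bar\phi=2\hat\phi(\Delta)+m/n$ and $n'=\lceil n\bar\phi/\delta\rceil$.
   **Exit C:** if $n'\bar\phi\ge T\delta$, use the pair rule from now on.
   If this exit is not taken, run the region rule on $\Delta$ for $n'$ rounds.
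6. Update the version space by (4).

### B. Threshold Design

For $g,h\in\mathcal H_k$, estimate $\epsilon(g)-\epsilon(h)$ by
$$G(g,h)=[\hat\epsilon_{\Delta^c}(g)-\hat\epsilon_{\Delta^c}(h)]_{\text{Step 4}}+[\hat\epsilon_{\Delta}(g)-\hat\epsilon_{\Delta}(h)]_{\text{Step 5}},$$
where the second term is zero if $\Delta=\emptyset$. Then set
$$\mathcal H_{k+1}=\{g\in\mathcal H_k:\ G(g,h)\le\delta/4\ \text{ for all }h\in\mathcal H_k\}.\tag{4}$$
These statistics depend only on queried labels, because $\Delta\subseteq\mathcal D_k$ and the members of $\mathcal H_k$ agree outside $\mathcal D_k$. If $\mathcal H_{k+1}$ is empty, BEA queries all remaining instances.

Exit A is taken when random queries can cheaply pay for the excess error, and Exit C when queries on $\mathcal D(f,g_1)$ can. Exit B is taken when a classifier better than $h^*$ has been found.

## IV. Analysis of Regret and Label Complexity

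We use the following standard concentration bound, derived in Appendix A.

**Lemma 1.** *There is a universal $C_0$ with the following property. Fix $A\subseteq\mathcal X$ and draw $1\le n\le T$ examples. With probability at least $1-T^{-5}$, for all $g,h\in\mathcal H$, each $a\in\{\phi(A),\epsilon_A(h),\rho_A(g,h)\}$ and its empirical version $\hat a$ satisfy*
$$\hat a\le2a+m/n,\qquad a\le2\hat a+m/n,\tag{5}$$
*and moreover*
$$|\hat\epsilon_A(g)-\hat\epsilon_A(h)-\epsilon_A(g)+\epsilon_A(h)|\le\sqrt{\rho_A(g,h)\,m/n}+m/n.\tag{6}$$

### A. Regret

**Theorem 1.** *BEA breaks even under every distribution.*

*Proof.* With high probability, every rule that BEA uses errs with probability at most $\nu$. See Appendix B. ∎

### B. Label Complexity

**Theorem 2.** *Under every distribution, BEA satisfies*
$$\mathbb E[Q(T)]\lesssim m^{1/3}(\nu T)^{2/3}+\min\{sm\log T,\ \sqrt{mT/\nu},\ T\}.\tag{7}$$
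*Under (2), it also satisfies*
$$\mathbb E[Q(T)]\lesssim\Big((\theta^2c_0^2m)^{\frac1{3-2\alpha}}\,T^{\frac{2-2\alpha}{3-2\alpha}}+\theta^2m\Big)\log T.\tag{8}$$

None of $\nu,s,\theta,c_0,\alpha$ is an input to BEA. At $\alpha=1$, (8) matches the $O(d\log^2T)$ order of OLA.

*Proof.* An epoch that takes no exit certifies a bound on its own cost, and the last epoch is controlled through its predecessor. See Appendix C. ∎

### C. Order Optimality

**Theorem 3.** *Let $0\le\nu\le1/4$ and $R_0>0$.*

*(a) If $1\le j\le\max\{1,d-1\}$ is an integer and $\nu T\ge\max\{j,8R_0\}$, then*
$$Q^*(T,\nu,R_0)\ge\tfrac1{128}\min\{j^{1/3}(\nu T)^{2/3},\ j(\nu T/R_0)^2\}.$$

*(b) If $R_0\le T/100$, then for every integer $J\ge1$,*
$$Q^*(T,\nu,R_0)\ge\tfrac1{100}\min\{Js_J,\ \sqrt{JT/\nu},\ JT/R_0,\ T\}.$$

*(c) Fix $\alpha\in(0,1)$ and consider the distributions that satisfy (2) with $c_0=2$ and have $\theta\le2$. A policy that breaks even on all of them has $\mathbb E[Q(T)]=\Omega(T^{\frac{2-2\alpha}{3-2\alpha}})$ on one of them.*

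These bounds hold even if the marginal is known and $\mathcal H$ contains the Bayes classifier.

*Proof.* We use the types of hard distribution found in [6]–[8] and bound the errors that queries can prevent. See Appendix D. ∎

**Corollary 1.** *Let $T\ge50$, $0\le\nu\le1/4$, and $\Lambda=(\nu T)^{2/3}+\min\{s,\sqrt{T/\nu},T\}$. Then*
$$\Lambda\lesssim Q^*(T,\nu)\lesssim\Lambda\, d\log^2T.$$

*Proof.* The upper bound follows from Theorem 1 and (7). For the lower bound, take $j=J=1$ and $R_0=1/2$ in Theorem 3. If $\nu T<4$, the first term of $\Lambda$ is at most a constant times the second, so part (b) suffices. ∎

## V. Extensions and Discussions

### A. Tradeoff Between Label Complexity and Regret

The learner may be allowed to trail the oracle, or required to beat it.

**Theorem 4.** *Let $T\ge50$ and $0\le\nu\le1/4$. Define*
$$\Lambda(R_0)=\begin{cases}\min\{(\nu T)^{2/3},(\nu T/R_0)^2\}+\min\{s,\sqrt{T/\nu},T/R_0\},&\frac12\le R_0\le \frac T{100},\\[2pt] \Lambda+|R_0|/\nu,&-\nu T\le R_0\le-1.\end{cases}$$
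*In both ranges, $\Lambda(R_0)\lesssim Q^*(T,\nu,R_0)\lesssim\Lambda(R_0)\,d\log^2T$.*

*Proof.* For positive $R_0$, the lower bound is Theorem 3 with $j=J=1$. If $\nu T<8R_0$, the first term is at most $64$, and part (b) suffices.

For $1/2\le R_0<1$, the upper bound follows from Corollary 1. For $R_0\ge1$, add one exit: at the start of an epoch with $T\delta_k\le R_0/2$, stop querying and predict with $f$. By Lemma 2 in Appendix B, the net regret is at most $R_0/2+1/2$. Only epochs with $\delta_k>R_0/(2T)$ are run. In the notation of Appendix C, this gives the further bounds $\sum U_k\lesssim mT/R_0$ and, by (13), $\sum F_k\lesssim\sum U_k+m(\nu T/R_0)^2$. Together with the bounds proved there, these give the claim.

For negative $R_0$, run BEA and override each prediction by a query, independently with probability $p=\min\{1,(|R_0|+\frac12)/(\nu T)\}$. The extra labels are ignored. Then $\mathbb E[M(T)]\le(1-p)(\nu T+\frac12)\le\nu T+R_0$, at an extra cost of at most $2|R_0|/\nu$. Conversely, if each label of $h^*$ is flipped with probability $\nu$, then (3) gives $\bar R(T)\ge-\nu\,\mathbb E[Q(T)]$. Combine this with Corollary 1. ∎

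### B. Arbitrary Streams

For finite hypothesis spaces, we can drop the i.i.d. assumption, the knowledge of $T$, the factors $\log T$, and the tolerance $1/2$.

Fix any sequence $(x_t,y_t)$ and let $\ell=\lceil\log|\mathcal H|\rceil$. Let $L_t(h)$ be the number of errors of $h$ in the first $t$ rounds, and let $L_t=\min_hL_t(h)$.

The algorithm uses exponential weights with importance weighting [11]. As in [12], [14], [19], it withholds predictions more often when the weighted hypotheses disagree. Its learning rate $1/\tau$ is set from a running total, as in AdaHedge [20]. Here that total counts the queries that earn credit against the oracle.

**Algorithm 2: EW-BEA.** Query every instance until the time $t_0$ at which $L_t$ reaches $32\ell$. Set $\hat L(h)=L_{t_0}(h)$, $\tau=32$, and $\mu=1$. In each later round:

1. Give $h$ a normalized weight proportional to $e^{-\hat L(h)/\tau}$. Let $p\le1/2$ be the total weight of the minority label at $x_t$. Set
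$$a=8/\tau,\qquad c=p/\mu,\qquad q=a+c,\qquad v=p/(\tau q).$$
2. Take exactly one action:
   - with probability $a$, make a query, called an *audit*;
   - with probability $c$, make a query, called a *committee query*;
   - with probability $p-v-c/2$, predict the minority label;
   - otherwise, predict the majority label.
3. After any query, add $\mathbb 1[h(x_t)\ne y_t]/q$ to each $\hat L(h)$.
4. Call an audit a *catch* if the majority label was wrong. After a committee query, increase $\mu$ by $1/\ell$. After a catch, decrease $\mu$ by $(\mu-1)/\ell$. In both cases, increase $\tau$ by $1/(4\ell)$.

The probabilities are valid because $\mu\ge1$, $a\le1/4$, $c\le p$, and $v\le p/8$.

**Theorem 5.** *On every fixed sequence and for every $T$, EW-BEA satisfies $\mathbb E[M(T)]\le L_T$ and*
$$\mathbb E[Q(T)]\le46\,\ell^{1/3}L_T^{2/3}+\sum_{t=1}^T\min\{1,\ 92\sqrt{\ell/L_t}\}.$$
*On an i.i.d. stream, $\bar R(T)\le0$ and $\mathbb E[Q(T)]\lesssim\ell^{1/3}(\nu T)^{2/3}+\sqrt{\ell T/\nu}$.*

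For the class of all labelings of $d$ points, Theorem 3(a) shows that the last bound is optimal up to a constant when $(d/T)^{1/7}\le\nu\le1/4$.

*Proof.* The errors prevented by committee queries and catches pay both for raising $\tau$ and for the variance of $\hat L$. See Appendix E. ∎

## VI. Examples

We evaluate the bounds on the three hypothesis spaces simulated in [1]. Thresholds on $[0,1]$ have $s=2$, and intervals have $s=\infty$. Corollary 1 gives the following orders of $Q^*(T,\nu)$, up to logarithmic factors.

| | $\nu=0$ | $\nu=T^{-1/2}$ | $\nu=T^{-1/7}$ | $\nu=1/4$ |
|---|---|---|---|---|
| Thresholds | $1$ | $T^{1/3}$ | $T^{4/7}$ | $T^{2/3}$ |
| Intervals | $T$ | $T^{3/4}$ | $T^{4/7}$ | $T^{2/3}$ |

Next consider the homogeneous linear separators $\mathbb 1[w\cdot x\ge0]$ on the unit sphere in $\mathbb R^d$, with $3\le d\le T$. Let $J=\lfloor(d-1)/2\rfloor$. For each $b\le J$, take distinct unit vectors $u_{b,1},\dots,u_{b,n}\in\mathbb R^{d-1}$ supported on coordinates $2b-1$ and $2b$, and let $u_{b,0}=0$. The points $(u_{b,i},1)/\sqrt2$ and the normals $(\sum_bu_{b,\sigma_b},-1)$ form a $J$-fold star, so $s_J=\infty$. By Theorems 2 and 3, $Q^*(T,\nu)$ has order
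$$d^{1/3}(\nu T)^{2/3}+\min\{\sqrt{dT/\nu},\,T\}$$
up to a factor $\sqrt{\log T}$. The minimum of this expression has order $d^{3/7}T^{4/7}$, attained at $\nu$ of order $(d/T)^{1/7}$.

## VII. Conclusion

Counting the errors that queries prevent lets a learner match the best classifier with no noise condition. The number of labels required is governed by the best error rate and the star number, and it need not increase with the noise. The exact dependence on $d$ and $\log T$ for each hypothesis space remains open, as does a computationally efficient implementation for infinite spaces.

## Appendix A: Proof of Lemma 1

We use the normalized VC bound in the form of [4, Lemma 1]. For a family $\mathcal E$ of events with shattering coefficient $\mathcal S$, with probability at least $1-T^{-5}$, every $E\in\mathcal E$ satisfies
$$|\mathbb P(E)-\hat{\mathbb P}(E)|\le\gamma\sqrt{\mathbb P(E)}+\gamma^2,\qquad\gamma^2=\tfrac4n\log\big(8T^5\mathcal S(\mathcal E,2n)\big).$$
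Let $\mathcal E$ consist of $\{X\in A\}$ and its intersections with the events $\{h(X)\ne Y\}$, $\{g(X)\ne h(X)\}$, and $\{g(X)\ne Y=h(X)\}$. By Sauer's lemma, $\mathcal S(\mathcal E,2n)\le4(2T+1)^{2d}$. Hence $\gamma^2\le m/(4n)$ for a suitable $C_0$.

Now (5) follows from $\gamma\sqrt a\le(a+\gamma^2)/2$. For (6), write $\epsilon_A(g)-\epsilon_A(h)$ as the difference of the probabilities of two events of the last type. Each has probability at most $\rho_A(g,h)$. ∎

## Appendix B: Proof of Theorem 1

Call a block *accurate* if (5) and (6) hold for $\mathcal X$, $\mathcal D_k$, $\Delta$, $\Delta^c$, and the pieces of the epoch, all as they stand when the block begins. These sets and the block length are determined by the past, so Lemma 1 applies conditionally. Blocks longer than $T$ are never completed and can be ignored.

There are at most $T$ nonempty blocks, each with at most $T+4$ sets. So all completed blocks are accurate with probability at least $1-T(T+4)T^{-5}\ge1-\frac1{2T}$.

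Until the last paragraph of this appendix, assume that all blocks completed so far are accurate. Write $\xi=m/n=2^{-13}\delta$. By (5), every piece $A$ satisfies
$$\phi(A)\ge(9\delta-\xi)/2\ge4\delta.\tag{9}$$
When Step 3 ends, (5) and the triangle inequality give, for all $g,h\in\mathcal H_k$,
$$\rho_{\Delta^c}(f,g)\le19\delta,\qquad\rho_{\Delta^c}(g,h)\le38\delta.\tag{10}$$
In Step 5, if $\Delta\ne\emptyset$, then (5) and (9) give
$$\phi(\Delta)\le\bar\phi\le4\phi(\Delta)+3\xi\le5\phi(\Delta).\tag{11}$$

**Lemma 2.** *In every epoch, $h^*\in\mathcal H_k$, and $\epsilon(h)\le\nu+\delta_k$ for all $h\in\mathcal H_k$.*

*Proof.* This is clear for $k=0$. Suppose it holds in epoch $k$. By (6) and (10), the first term of $G(g,h)$ is within $\sqrt{38\delta\xi}+\xi<\delta/8$ of $\epsilon_{\Delta^c}(g)-\epsilon_{\Delta^c}(h)$.

If $\Delta\ne\emptyset$, then $\rho_\Delta(g,h)\le\phi(\Delta)$ and $m/n'\le\xi\delta/\phi(\Delta)\le\xi$. So the second term is within $\sqrt{\delta\xi}+\xi<\delta/8$ of $\epsilon_\Delta(g)-\epsilon_\Delta(h)$.

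Thus $G(g,h)$ is within $\delta/4$ of $\epsilon(g)-\epsilon(h)$. It follows that $h^*$ survives (4). Every survivor $g$ has $\epsilon(g)-\nu\le G(g,h^*)+\delta/4\le\delta/2$. ∎

We now check that each rule errs with probability at most $\nu$.

*Steps 1, 2, and 4.* Every prediction agrees with $h^*$.

*The pair rule.* Since $\hat\rho_1\ge9\delta$, (5) gives $\frac49\hat\rho_1\le\rho(f,g_1)\le3\hat\rho_1$. The query probability per round, $q=5\delta\rho(f,g_1)/\hat\rho_1$, therefore lies in $[2\delta,15\delta]$. Each query replaces a fair coin, so the error probability is
$$\tfrac12\big(\epsilon(f)+\epsilon(g_1)\big)-\tfrac q2\le\nu.$$

*The region rule on $\Delta$.* Since $\Delta\supseteq\mathcal D(f,g_1)$, this rule errs only where the pair rule would also err.

*Exit A.* By (5), $2T\delta+m\le2u\epsilon(f)+m$. Hence the error probability is $\epsilon(f)(1-u/T)\le\epsilon(f)-\delta\le\nu$.

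*Exit B.* By (5) and (9),
$$\epsilon_A(f)\le\hat\phi(A)/16+\xi\le\phi(A)/8+2\xi\le\phi(A)/4.$$
The witness $g$ equals $1-f$ on $A$. The spliced classifier therefore has error rate
$$\epsilon(g)-\phi(A)+2\epsilon_A(f)\le\nu+\delta-\phi(A)/2<\nu.$$

Finally, the event that all blocks completed before round $t$ are accurate is determined before that round. The unconditional error probability in round $t$ is thus at most $\nu+\frac1{2T}$. Summing over $t$ proves the theorem. ∎

## Appendix C: Proof of Theorem 2

We may assume $m\le T$, since otherwise both bounds are trivial. Define the *cost* of a round as its query probability given the past. The failure event of Appendix B contributes at most $1/2$ to $\mathbb E[Q(T)]$. It therefore suffices to bound the total cost when all completed blocks are accurate.

For each epoch that begins, define
$$U_k=m\Big(1+\frac{\phi(\mathcal D_k)}{\delta_k}\Big),\qquad F_k=\min\Big\{T\delta_k,\ \frac{m\phi(\Delta)^2}{\delta_k^2}\Big\}.$$
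Here $\Delta$ is the set produced by Step 3, and we put $F_k=0$ if Step 5 is not reached.

**Cost of one epoch.** Steps 1 and 4 each cost at most $n\phi(\mathcal D_k)\lesssim U_k$. Step 2 and Exit A each cost at most $u\le2n\phi(\mathcal D_k)+m\lesssim U_k$. The pieces are disjoint subsets of $\mathcal D_k$, so by (9) Step 3 has at most $\phi(\mathcal D_k)/(4\delta)$ blocks. Each costs at most $15\delta n\lesssim m$. Exit B costs nothing.

Step 5 costs at most $15\min\{T\delta,n'\bar\phi\}$, whether or not Exit C is taken. By (11),
$$m\phi(\Delta)^2/\delta^2\le n'\bar\phi\lesssim m\phi(\Delta)^2/\delta^2,$$
so this cost is $O(F_k)$.

The version spaces are nested, so $U_{k+1}\le2U_k$. Also $U_0\le2m$. Every epoch except the last is completed, and therefore
$$\text{total cost}\lesssim\sum_kU_k+\sum_kF_k,\qquad\sum_kU_k\le2m+2\sum_{k\text{ completed}}U_k.\tag{12}$$
A completed epoch has $n\le T$, that is, $T\delta_k\ge2^{13}m$. Hence there are $O(\log T)$ epochs.

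**Bound on $F_k$.** If Step 5 is reached, Exit B was not taken. By (5), each piece then satisfies
$$\phi(A)\le64\hat\epsilon_A(f)+\xi\le128\epsilon_A(f)+65\xi.$$
With (9), this gives $\phi(A)\le256\epsilon_A(f)$. Summing over the pieces yields $\phi(\Delta)\le256(\nu+\delta_k)$, so
$$F_k\lesssim m+\min\{T\delta_k,\ m\nu^2/\delta_k^2\}.\tag{13}$$
The minimum decays geometrically on both sides of the point where its arguments are equal. Its sum over $k$ is therefore $O(m^{1/3}(\nu T)^{2/3})$. The terms $m$ sum to $O(m\log T)$, and also to at most $\sum_kU_k$.

**First bound on $U_k$.** In a completed epoch, Exit A was not taken. By (5),
$$u\nu\le u\epsilon(f)\le4T\delta_k+3m\le5T\delta_k.$$
Also $U_k\le m+n\phi(\mathcal D_k)\le2u+2m$. Hence $U_k\le\min\{12T\delta_k/\nu,\ 2m/\delta_k\}$. Summing the two geometric series and using (12) and $m\le T$ gives $\sum_kU_k\lesssim\sqrt{mT/\nu}$.

**Second bound on $U_k$.** In a completed epoch, Exit C was not taken, so $F_k=m\phi(\Delta)^2/\delta_k^2$. By (1) and (10), $\phi(\mathcal D_k)\le\phi(\Delta)+19s\delta_k$. Hence
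$$U_k\le20sm+\sqrt{mF_k}\le21sm+F_k,$$
and $\sum_kU_k\lesssim sm\log T+m^{1/3}(\nu T)^{2/3}$.

Substituting either bound on $\sum_kU_k$ into (12), and using $Q(T)\le T$, proves (7).

**Tsybakov noise.** By Lemma 2 and (2), $\phi(\Delta)\le\phi(\mathcal D_k)\le\theta c_0\delta_k^\alpha$. A minimum is at most any weighted geometric mean, so
$$F_k\le\min\{T\delta_k,\ \theta^2c_0^2m\,\delta_k^{2\alpha-2}\}\le(\theta^2c_0^2m)^{\frac1{3-2\alpha}}T^{\frac{2-2\alpha}{3-2\alpha}}.$$
In a completed epoch, (10) gives $\mathcal H_k\subseteq B(h^*,\phi(\Delta)+38\delta_k)$. Hence
$$U_k\le39\theta m+\theta\sqrt{mF_k}\le40\theta^2m+F_k.$$
Summing over the $O(\log T)$ epochs in (12) proves (8). ∎

## Appendix D: Proof of Theorem 3

**Part (a).** There are points $x_0,\dots,x_j$ and a label $y_0$ such that the hypotheses with $h(x_0)=y_0$ shatter $x_1,\dots,x_j$. For $d\ge2$, take a shattered set. For $d=1$, among any three hypotheses there are two that agree somewhere and disagree somewhere.

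Fix $a\in(0,1]$ and $\gamma\in(0,1/4]$. Give $x_0$ mass $1-a$ and label $y_0$. Give each other $x_i$ mass $a/j$, with $\mathbb P(Y=1\mid x_i)=\frac12+\sigma_i\gamma$ for $\sigma\in\{\pm1\}^j$. The best error rate is $a(\frac12-\gamma)$. Let $q=\max_\sigma\mathbb E_\sigma[Q(T)]$.

Define the policy's *guess* as its prediction, or as $0$ if it queries. Let $W$ count the rounds with $X_t\ne x_0$ in which the guess differs from the Bayes label. Each such prediction costs $2\gamma$ in expectation, so
$$\mathbb E[R(T)]\ge2\gamma(\mathbb EW-q).\tag{14}$$
On a queried round, $h^*$ errs with probability at most $\frac12-\gamma$. So (3) gives $\bar R(T)\ge2\gamma\,\mathbb EW-q$.

Let $Q_i$ count the queries at $x_i$. By the chain rule, the KL divergence between the laws of the observed history under $\sigma$ and under $\sigma$ with coordinate $i$ flipped is
$$2\gamma\log\tfrac{1+2\gamma}{1-2\gamma}\;\mathbb E_\sigma Q_i\le16\gamma^2\,\mathbb E_\sigma Q_i.$$
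By the inequalities of Pinsker and Jensen, the total variation distance, averaged over uniform $\sigma$ and $i$, is at most $\sqrt{8\gamma^2q/j}$.

Suppose $q\le j/(32\gamma^2)$, so that this average is at most $1/2$. The guess that the policy would make at $x_i$ in round $t$ depends only on the earlier history and on internal randomness. It is therefore wrong with average probability at least $1/4$. Since $X_t$ is independent of both, some $\sigma$ has $\mathbb E_\sigma W\ge aT/4$. Consequently, any policy with $\bar R(T)\le R_0$ for all $\sigma$ has
$$q\ge\min\{j/(32\gamma^2),\ \gamma aT/2-R_0\}.\tag{15}$$

Choose
$$\gamma=\max\Big\{\frac14\Big(\frac j{\nu T}\Big)^{1/3},\ \frac{2R_0}{\nu T}\Big\}\le\frac14,\qquad a=\frac{\nu}{1/2-\gamma}\in[2\nu,1].$$
The second term of (15) is at least $\gamma\nu T/2\ge\frac18j^{1/3}(\nu T)^{2/3}$. The first equals $\min\{\frac12j^{1/3}(\nu T)^{2/3},\frac j{128}(\nu T/R_0)^2\}$. This proves (a).

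The same family justifies the remark in Sec. I-B. For $\nu T\ge1$, take $j=1$, $\gamma=1/(4\sqrt{\nu T})$, and $a=\nu/(\frac12-\gamma)$. If $q\le\nu T/4$, then (14) gives $\mathbb E[R(T)]\ge\sqrt{\nu T}/8$ for some $\sigma$.

**Part (b).** Let $q$ now denote the claimed lower bound, which we may assume is positive. Set $n=\lceil8q/J\rceil\le s_J$. Take the uniform marginal on a $J$-fold star of size $n$, and let $Y$ be $h_\sigma(X)$ flipped with probability $\nu$. The best error rate is $\nu$.

Suppose that a policy has $\bar R(T)\le R_0$ and $\mathbb E[Q(T)]\le q$ for all $\sigma$. Let $W$ count its predictions that differ from $h_\sigma$. Since $\bar R(T)=(1-2\nu)\mathbb EW-\nu\,\mathbb E[Q(T)]$,
$$\mathbb EW\le2(R_0+\nu q).\tag{16}$$

Fix $b$ and all coordinates of $\sigma$ other than $\sigma_b$. Write $\mathbb E_i$ for expectation when $\sigma_b=i$. Let $W_b$ and $Q_b$ be the parts of $W$ and $Q(T)$ incurred on $x_{b,1},\dots,x_{b,n}$, and let $Q_{b,i}$ count the queries at $x_{b,i}$. Let $\pi_{t,i}$ be the probability, given the earlier history and $X_t=x_{b,i}$, that the policy predicts $h_{\mathbf 0}(x_{b,i})$.

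For $i\ge1$, the runs with $\sigma_b=0$ and $\sigma_b=i$ can be coupled to coincide until $x_{b,i}$ is first queried. Hence
$$\mathbb E_iW_b\ge\frac1{Jn}\sum_t\mathbb E_i\pi_{t,i}\ge\frac1{Jn}\sum_t\mathbb E_0\pi_{t,i}-\frac T{Jn}\mathbb E_0Q_{b,i}.$$
Moreover, $\frac1{Jn}\sum_{t,i}\mathbb E_0\pi_{t,i}=T/J-\mathbb E_0Q_b-\mathbb E_0W_b$. Summing over $i$ gives
$$\sum_{i=0}^n\mathbb E_iW_b\ge\frac TJ-\Big(1+\frac T{Jn}\Big)\mathbb E_0Q_b.$$

Now draw the coordinates of $\sigma$ independently, each equal to $0$ with probability $\frac12$ and to each other value with probability $\frac1{2n}$. Averaging and summing over $b$ yields
$$2n\,\mathbb EW\ge T-2q\Big(1+\frac T{Jn}\Big)\ge\frac T2.$$
With (16), this gives $n(R_0+\nu q)\ge T/8$. But the definition of $q$ gives
$$n(R_0+\nu q)\le\frac{8qR_0}J+\frac{8\nu q^2}J+R_0+\nu q\le(0.08+0.0008+0.01+0.0025)\,T<\frac T8,$$
a contradiction.

**Part (c).** Use the family of part (a) with $j=1$, $\gamma=T^{-\frac{1-\alpha}{3-2\alpha}}$, and $a=(2\gamma)^{\frac\alpha{1-\alpha}}$. For large $T$, we have $\gamma\le1/4$ and $a\le1/2$.

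A hypothesis that differs from $h^*$ at $x_1$ but not at $x_0$ has $\rho(h,h^*)=a$ and excess error $2\gamma a=a^{1/\alpha}$. One that differs at $x_0$ has disagreement and excess error at least $1/2$. Thus (2) holds with $c_0=2$, and $\theta\le2$. Since $\gamma aT\ge\gamma^{-2}=T^{\frac{2-2\alpha}{3-2\alpha}}$, (15) proves the claim. ∎

## Appendix E: Proof of Theorem 5

The rounds up to $t_0$ incur no errors. They have $L_t\le32\ell$, so the sum in the theorem covers their queries. Assume $T>t_0$. Sums below run over the rounds after $t_0$, and $\tau$ and $\mu$ denote values at the start of a round.

Let $K_1$ count the committee queries and $K_2$ the catches, and put $K=K_1+K_2$. In a given round, let $z$ indicate that the majority label is wrong, and let $w$ be the weight of the wrong label. Thus $w=p$ if $z=0$ and $w=1-p$ if $z=1$. In particular, $p\le w$ and $z\le2w$.

**The potential.** Let
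$$\Phi=-\tau\log\sum_he^{-\hat L(h)/\tau}\in\big[\min_h\hat L(h)-\ell\tau,\ \min_h\hat L(h)\big].$$
At time $t_0$, $\Phi\in[0,32\ell]$. The derivative of $\Phi$ in $\tau$ is minus the entropy of the weights. So each increase of $\tau$ lowers $\Phi$ by an amount in $[0,1/4]$.

Let $Z_t$ be the increase in $\Phi$ caused by Step 3 of round $t$. Since $\tau q\ge8$,
$$w-v\le\mathbb E[Z_t\mid\text{past}]=-\tau q\log\big(1-w+we^{-1/(\tau q)}\big)\le w.\tag{17}$$
The upper bound is Jensen's inequality. For the lower bound, let $\zeta$ be Bernoulli with mean $w$ and put $\lambda=1/(\tau q)$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\log\mathbb Ee^{-\lambda(\zeta-w)}\le\lambda^2w(1-w)\le\lambda^2p$.

Telescoping $\Phi$, and using that $\hat L(h)$ is unbiased for $L_T(h)$, gives
$$\mathbb E\sum(w-v)\le L_T+\mathbb EK/4.\tag{18}$$

**Errors.** Checking the cases $z=0$ and $z=1$ shows that the conditional error probability of a round is
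$$w-v-c/2+z(2v-a).$$
Since $q\ge p/\mu$, we have $v\le\mu/\tau$, and so $2v-a\le a(\mu/4-1)$. Since $\mu$ starts at $1$ and never falls below $1$, Step 4 implies $\sum_{\text{catches}}(\mu-1)\le K_1$. With (18),
$$\mathbb E[M(T)]\le L_T+\mathbb E\Big[\frac K4-\frac{K_1}2+\frac{K_1-3K_2}4\Big]\le L_T.$$

**Committee queries.** We have $v\le w/8$ and $\mathbb EK=\mathbb E\sum(c+za)\le\frac32\mathbb E\sum w$. So (18) gives $\mathbb E\sum w\le2L_T$. Consequently,
$$\mathbb EK\le3L_T,\qquad\mathbb E\sum_{\text{committee}}\mu=\mathbb E\sum p\le2L_T,\qquad\mathbb E\sum_{\text{catches}}\tau=8\,\mathbb E\sum z\le32L_T.\tag{19}$$

Let $\Psi=\ell\min\{\mu\sqrt\tau,2\tau\}$, which is nondecreasing in both $\mu$ and $\tau$. Let $\Psi'$ be its value after the round.

- At a committee query, either $\mu\ge\sqrt\tau$ or $\mu+1/\ell\le2\sqrt\tau$. In the latter case, $\Psi$ grows by at least $\sqrt\tau$. In both cases, $\sqrt\tau\le\mu+\Psi'-\Psi$.
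- At a catch, $\Psi'\ge(1-1/\ell)\Psi\ge\Psi-2\tau$. Hence $\sqrt\tau\le3\tau+\Psi'-\Psi$.

At the $i$th of these $K$ events, $\tau\ge i/(4\ell)$. The final value of $\Psi$ is at most $64\ell+K/2$. Summing over the events gives
$$\frac{K^{3/2}}{3\sqrt\ell}\le\sum_{\text{committee}}\mu+3\sum_{\text{catches}}\tau+64\ell+\frac K2.$$
By (19) and $L_T\ge32\ell$, the right side has mean at most $102L_T$. Jensen's inequality gives $\mathbb EK\le46\,\ell^{1/3}L_T^{2/3}$.

**Audits.** Fix $t>t_0$ and $r\ge32$. Write $\tau_i$ for the value of $\tau$ used in round $i$. Let $S$ be the last round $i\le t$ with $\tau_i\le r$. Since $\tau$ is nondecreasing, the event $\{S\ge i\}$ is determined before round $i$. Thus $S$ is a bounded stopping time.

Through round $S$, there are at most $4\ell r$ committee queries and catches, and $\mu\le4r$. Hence $w\le p+z\le4r(c+za)$ in these rounds, and $\mathbb E\sum_{i\le S}w\le16\ell r^2$. Evaluating $\Phi$ just after Step 3 of round $S$ and using (17), we obtain
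$$\mathbb E\min_h\hat L_S(h)\le32\ell+16\ell r^2+\ell r.$$

Through round $S$ we also have $qr\ge8$, so $1-q+qe^{-1/(qr)}\le1-\frac1{2r}\le e^{-1/(2r)}$. Therefore
$$\sum_h\exp\Big(\frac{L_i(h)/2-\hat L_i(h)}r\Big),$$
stopped at $S$, is a supermartingale with initial value at most $|\mathcal H|$. Jensen's inequality gives $\mathbb E\max_h[L_S(h)/2-\hat L_S(h)]\le\ell r$. Adding the two estimates,
$$\mathbb EL_S\le64\ell+32\ell r^2+4\ell r\le33\ell r^2.$$

If $\tau_t\le r$, then $S=t$. So $\Pr(\tau_t\le r)\le33\ell r^2/L_t$, and this holds trivially for $r<32$ as well. The probability of an audit in round $t$ is therefore
$$\mathbb E\frac8{\tau_t}\le8\int_0^\infty\min\Big\{1,\frac{33\ell}{L_tx^2}\Big\}dx=16\sqrt{\frac{33\ell}{L_t}}\le92\sqrt{\frac\ell{L_t}}.$$
This proves the bounds for a fixed sequence.

**I.i.d. streams.** Condition on the stream and use $\mathbb EL_T\le\nu T$. This gives $\bar R(T)\le0$ and, by concavity, the first term of the label bound.

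If $\nu t\ge16\ell$, a Chernoff bound and a union bound give $\Pr(L_t\le\nu t/2)\le|\mathcal H|e^{-\nu t/8}\le e^{-\nu t/16}$. The $t$th summand then has mean $O(\sqrt{\ell/(\nu t)})$. The same bound is trivial if $\nu t<16\ell$. Summing over $t$ completes the proof. ∎

## References

[1] B. Huang, S. Salgia, and Q. Zhao, "Disagreement-based active learning in online settings," arXiv:1904.09056, 2019.

[2] D. Cohn, L. Atlas, and R. Ladner, "Improving generalization with active learning," *Machine Learning*, 1994.

[3] M.-F. Balcan, A. Beygelzimer, and J. Langford, "Agnostic active learning," *ICML*, 2006.

[4] S. Dasgupta, D. Hsu, and C. Monteleoni, "A general agnostic active learning algorithm," *NIPS*, 2007.

[5] S. Hanneke, "A bound on the label complexity of agnostic active learning," *ICML*, 2007.

[6] S. Hanneke and L. Yang, "Minimax analysis of active learning," *JMLR*, 2015.

[7] M. Kääriäinen, "Active learning in the non-realizable case," *ALT*, 2006.

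[8] A. Beygelzimer, S. Dasgupta, and J. Langford, "Importance weighted active learning," *ICML*, 2009.

[9] S. Hanneke, "Agnostic active learning is always better than passive learning," *NeurIPS*, 2025.

[10] S. Hanneke and L. Yang, "Toward a general theory of online selective sampling: Trading off mistakes and queries," *AISTATS*, 2021.

[11] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[12] R. M. Castro, F. Hellström, and T. van Erven, "Adaptive selective sampling for online prediction with experts," *NeurIPS*, 2023.

[13] O. Bousquet and N. Zhivotovskiy, "Fast classification rates without standard margin assumptions," *Information and Inference*, 2021.

[14] G. Neu and N. Zhivotovskiy, "Fast rates for online prediction with abstention," *COLT*, 2020.

[15] N. Puchkin and N. Zhivotovskiy, "Exponential savings in agnostic active learning through abstention," *COLT*, 2021.

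[16] L. Li, M. L. Littman, and T. J. Walsh, "Knows what it knows: A framework for self-aware learning," *ICML*, 2008.

[17] A. Gangrade, A. Kag, A. Cutkosky, and V. Saligrama, "Online selective classification with limited feedback," *NeurIPS*, 2021.

[18] J. Skalse, E. Pona, O. Simeone, and N. Paoletti, "Online conformal prediction beyond feedback," arXiv:2608.07139, 2026.

[19] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby, "Selective sampling using the query by committee algorithm," *Machine Learning*, 1997.

[20] S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen, "Follow the leader if you can, hedge if you must," *JMLR*, 2014.
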